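# Fixed-Round Query Complexity of Eliciting Consensus Lotteries with Many Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

A plan that needs everyone's approval must often be found in a few rounds of accept/reject feedback. We study how the cost of $R$ rounds, for fixed $R$, depends on the number $m$ of alternatives. Each of $n$ agents accepts a hidden halfspace of lotteries whose parameters have precision $\varepsilon\le 1/18$. For $R\ge3$ and every $m$, we prove that learning one agent's acceptable set with error probability at most $1/3$ takes $\Theta_R((m/\varepsilon)^{2/R}+m\varepsilon^{-1/(R-1)})$ queries. For $R=2$, the same expression is tight up to a factor $\log(1/\varepsilon)$. For consensus, one round takes $\Theta(nm^2\varepsilon^{-2})$ queries even with randomization, so searching every edge of the simplex for every agent is optimal. When $1/\varepsilon\ge m^{2R-1}$, the optimal deterministic $R$-round cost of consensus is $\Theta_R(n(m/\varepsilon)^{2/R})$. Earlier bounds left polynomial gaps in all of these settings.

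## 1 Introduction

A team releasing an ML system may divide traffic among many model variants, subject to approval by several reviewers. Such a division is a *lottery*, and it is a *consensus lottery* if no reviewer rejects it. In the model of Choo et al. (2026), each reviewer applies a hidden linear test and reports only whether a proposal passes. Anonymous (2026) limits this process to $R$ rounds and determines its deterministic query complexity for two alternatives. For larger menus, that paper leaves gaps even for learning a single reviewer's test.

A large menu makes the first round difficult. Suppose a reviewer regards one variant as a safeguard and requires it to receive enough traffic to offset the others. A proposal says something about the reviewer's exchange rates only if it gives the safeguard a substantial share. Before any feedback arrives, we do not know which variant this is, so most proposals are wasted.

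A large menu also permits a saving. The exchange rates are fractions with a common denominator, and existing algorithms pay to discover that denominator again for every alternative. We ask how far those algorithms can be improved. In the settings below, these two effects determine the answer.

### 1.1 Our Results

Throughout, $n\ge2$, $m\ge2$, and $\varepsilon\le1/18$. Constants depend only on the number of rounds $R$.

**Learning one agent.** Every $R$-round learner needs $\Omega_R((m/\varepsilon)^{2/R})$ queries, and for $R\ge2$ it also needs $\Omega_R(m\varepsilon^{-1/(R-1)})$ queries (Theorem 3.1). Both bounds allow randomization and error $1/3$. An algorithm with error at most $1/3$ matches their sum for $R\ge3$, and is within a factor $\log(1/\varepsilon)$ for $R=2$ (Theorem 3.2). When $1/\varepsilon\ge m^{2R-1}$, a deterministic algorithm is optimal (Theorem 3.4).

For example, when $R=3$ and $1/\varepsilon=m^2$, the previous bounds were $\Omega(m^{5/3})$ and $\mathcal O(m^{8/3})$. The optimal count with error $1/3$ is $\Theta(m^2)$.

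**Finding consensus.** When $1/\varepsilon\ge m^{R-1}$, deterministic consensus needs $\Omega_R(n(m/\varepsilon)^{2/R})$ queries. For $R\le2$, so does randomized consensus (Theorem 4.1). The bound is tight if $R=1$ or $1/\varepsilon\ge m^{2R-1}$ (Corollary 4.2). At this precision, the dependence on the menu size is therefore quadratic in one round, linear in two, and sublinear in three or more.

**Table 1:** Query counts for fixed $R$, with $Q=1/\varepsilon\ge18$. Previous bounds are from Anonymous (2026, Theorems 3.1–3.5 and C.5), whose consensus lower bounds are stated for $m=2$. The previous upper bounds are deterministic. The first four rows allow error $1/3$.

| Task | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Learning, $R=1$ | $Q^2+mQ$ | $m^2Q^2$ | $\Theta(m^2Q^2)$ |
| Learning, $R=2$ | $Q+m\sqrt Q$ | $m^2+m^{3/2}Q$ | $\Omega(mQ)$, $\mathcal O(mQ\log Q)$ |
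| Learning, $R\ge3$ | $Q^{2/R}+mQ^{1/R}$ | $\min\{m^2+m^{1+1/R}Q^{2/R},\,mQ^{2/(R-2)}\}$ | $\Theta((mQ)^{2/R}+mQ^{1/(R-1)})$ |
| Consensus, $R=1$ | $nQ^2$ | $nm^2Q^2$ | $\Theta(nm^2Q^2)$ |
| Deterministic consensus, $Q\ge m^{2R-1}$ | $nQ^{2/R}$ | $nm^{1+1/R}Q^{2/R}$ | $\Theta(n(mQ)^{2/R})$ |

### 1.2 Related Work

**Eliciting lotteries.** The closest work is Anonymous (2026). We reuse its count of answer vectors by hyperplane arrangements. We also extend its two-alternative adversary (Lemma C.7), which narrows a set of candidate thresholds while making a few agents irrelevant. Our instances additionally hide which alternatives matter. With unrestricted rounds, learning one agent takes $\Theta(m\log(1/\varepsilon))$ queries (Choo et al., 2026; Anonymous, 2026). Teh & Goldberg (2026) use the same oracle to minimize violations, without a limit on rounds.

**Search and exact learning.** Brânzei et al. (2020) analyze ordered search in rounds, which is our basic subroutine. Goldberg & Kwek (2000) learn rational polytopes from membership queries. Our nested instances refine the observation that a hyperplane with nonnegative coefficients cuts a monotone path at most once. This observation is familiar from work on slicing the edges of the cube (Ahlswede & Zhang, 1990; Gotsman & Linial, 1994).

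**Common denominators.** Bright & Storjohann (2011) use a shared denominator to nearly halve the precision needed to reconstruct a rational vector from modular images. Random linear combinations are a standard way to extract a common divisor (Cooperman et al., 1999). Our algorithms draw on both ideas. Here the measurements must be obtained from binary answers, and they must begin before any signs or magnitudes are known.

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$, let $\Delta$ be the set of probability vectors in $\mathbb R^m$, and let $\mathbf e_j$ be the $j$th pure lottery. The number $Q=1/\varepsilon\ge18$ is an integer. All norms are maximum norms.

**Agents.** An agent has utilities $u\in\{0,\varepsilon,\dots,1\}^m$ and a threshold $\tau\in\{\varepsilon,\dots,1\}$. It accepts $\mathbf x\in\Delta$ when $\langle u,\mathbf x\rangle\ge\tau$. As in Anonymous (2026), it accepts some lottery and rejects another.

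We work with the integer vector $w=Q(u-\tau\mathbf 1)$, for which acceptance means $\langle w,\mathbf x\rangle\ge0$. Call $w\in\mathbb Z^m$ *valid* if
$$\min_j w_j<0\le\max_j w_j\qquad\text{and}\qquad\max_jw_j-\min_jw_j\le Q.$$
Every agent gives a valid vector. Conversely, a valid $w$ comes from $\tau=-\varepsilon\min_jw_j$ and $u=\varepsilon w+\tau\mathbf 1$. Valid vectors satisfy $\|w\|\le Q$.

**Queries and tasks.** A query asks one agent whether it accepts one real-valued lottery. By rescaling, we may query any nonzero nonnegative vector. An $R$-round algorithm submits at most $R$ batches of queries, each chosen using only earlier batches' answers and internal randomness.

*Learning* means returning an agent's exact acceptable set, for which it suffices to know $w$ up to a positive factor. *Consensus* means returning a lottery that all $n$ agents accept, or NULL if there is none. We count queries only, using worst-case expectation for randomized algorithms.

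**Comparisons.** Let $\mathbf x,\mathbf z\ge0$ satisfy $\langle w,\mathbf z\rangle\ne0$ and $\langle w,\mathbf x\rangle\langle w,\mathbf z\rangle\le0$. Define
$$\rho(\mathbf x,\mathbf z)=|\langle w,\mathbf x\rangle|\,/\,|\langle w,\mathbf z\rangle|.$$
There are finitely many valid $w$. Hence, for $\lambda>0$ and a sufficiently small $\eta>0$ independent of $w$, the two queries $\mathbf x+(\lambda\pm\eta)\mathbf z$ reveal whether $\rho(\mathbf x,\mathbf z)$ is below, equal to, or above $\lambda$. We call them a *comparison*. A comparison can be submitted before the signs are known and interpreted afterward. One round of $b-1$ comparisons locates a ratio in one of $b$ chosen subintervals.

## 3 Halfspace Learning for a Single Agent

### 3.1 Lower Bounds

We first formalize the safeguard example. For $j\in[m]$ and $y\in[1/2,2]^{[m]\setminus\{j\}}$, let
$$H_j(y)=\Big\{\mathbf x\in\Delta:\ x_j\ge\sum_{l\ne j}y_lx_l\Big\}.$$
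Call a lottery *$j$-heavy* if $x_j\ge1/3$. Every member of $H_j(y)$ is $j$-heavy, because it satisfies $x_j\ge(1-x_j)/2$. A lottery is $j$-heavy for at most three indices $j$. Thus, for a typical $j$, only an $\mathcal O(1/m)$ fraction of the first batch says anything about $y$.

**Theorem 3.1.** *Fix $R\ge1$ and let $\varepsilon\le1/18$. Every $R$-round algorithm that learns one agent with error at most $1/3$ uses $\Omega_R((m/\varepsilon)^{2/R})$ worst-case expected queries. If $R\ge2$, it also uses $\Omega_R(m\varepsilon^{-1/(R-1)})$ queries.*

For the first bound, we raise the coordinates of $y$ from $1/2$ to $2$ one after another. Only one coordinate needs a large denominator at any time, so each can pass through $\Omega(Q^2)$ values. This gives $\Omega(mQ^2)$ nested acceptable sets, on which arbitrary queries can do no better than ordered search. For the second bound, $y$ ranges over a full grid.

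### 3.2 A Matching Randomized Algorithm

An individual ratio $w_k/w_j$ can take $\Theta(Q^2)$ values, but only $\mathcal O(Q)$ values once $w_j$ is given. We therefore measure the individual ratios only to accuracy about $1/Q$. In parallel, we measure one random linear combination of the entries much more accurately. The measurements are combined after the last round, so no round is spent waiting for the denominator.

**Theorem 3.2.** *For fixed $R\ge3$, one agent can be learned in $R$ rounds with error at most $1/3$, using $\mathcal O_R((m/\varepsilon)^{2/R}+m\varepsilon^{-1/(R-1)})$ queries. For $R=2$, $\mathcal O((m/\varepsilon)\log(1/\varepsilon))$ queries suffice with the same error.*

A wrong vector that agrees with the coarse measurements produces a short vector in a lattice. The next lemma shows that one random combination detects all such vectors, with no logarithmic loss.

**Lemma 3.3.** *Let $a\ge1$ be an integer, and let $\Lambda$ be a subgroup of $\mathbb Z^m$ that meets at most $a$ residue classes modulo $a\mathbb Z^m$. Let $\xi$ be uniform in $[1,2]^m$. For every $\delta>0$, the probability that some $v\in\Lambda$ satisfies $0<\|v\|<a/8$ and $|\langle\xi,v\rangle|\le\delta$ is at most $34\delta$.*

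### 3.3 Deterministic Learning at High Precision

When the budget is at least $m^4$, we can find a large divisor of the common denominator without randomness. Each round tests the ratios against fractions with small denominators and starts a faster search on one ratio that matches none of them. Afterward, the denominator found by each search is used to decode the next.

**Theorem 3.4.** *For fixed $R\ge2$, one agent can be learned deterministically in $R$ rounds using $\mathcal O_R(m^4+(m/\varepsilon)^{2/R})$ queries.*

The second term dominates when $1/\varepsilon\ge m^{2R-1}$, and the algorithm is then optimal by Theorem 3.1.

## 4 Consensus among Several Agents

A consensus algorithm need not learn any acceptable set, so Theorem 3.1 does not apply to it directly. We instead use two groups of agents with different safeguards $j$ and $k$. Together they confine consensus to one point on the hidden edge between $\mathbf e_j$ and $\mathbf e_k$. Although there are $m(m-1)$ ordered pairs, a query is informative about the position of this point for at most three of them.

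**Theorem 4.1.** *Fix $R\ge1$. Let $n,m\ge2$ and $1/\varepsilon\ge\max\{18,m^{R-1}\}$. Every deterministic $R$-round consensus algorithm uses $\Omega_R(n(m/\varepsilon)^{2/R})$ queries in the worst case. For $R\le2$, the bound also holds for the worst-case expected queries of algorithms with error at most $1/3$.*

For the upper bound, learn all agents in parallel and intersect their acceptable sets. For $R\ge2$, use Theorem 3.4. For $R=1$, use the deterministic one-round learner of Anonymous (2026, Theorem 3.1), which makes $\mathcal O(m^2\varepsilon^{-2})$ queries.

**Corollary 4.2.** *Fix $R\ge1$. Let $n,m\ge2$ and $\varepsilon\le1/18$, and assume that $R=1$ or $1/\varepsilon\ge m^{2R-1}$. The optimal deterministic $R$-round query complexity of consensus is $\Theta_R(n(m/\varepsilon)^{2/R})$. For $R\le2$, this is also the optimal complexity with error at most $1/3$.*

## 5 Conclusion

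For $\varepsilon\le1/18$, we determined the bounded-error cost of learning an acceptable set in any fixed number of rounds, apart from a logarithmic factor at $R=2$. We also determined the cost of one-round consensus, and of deterministic $R$-round consensus when $1/\varepsilon\ge m^{2R-1}$.

The algorithm of Theorem 3.2 can err, and we make no claim about its offline running time. We do not know whether an always-correct learner can match it for every $m$ and $\varepsilon$. Our results also do not settle deterministic consensus at lower precision for $R\ge2$, or randomized consensus for $R\ge3$.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

Put $d=m-1$. For fixed $j$, the set $H_j(y)$ determines each $y_l$ through its intersection with the edge from $\mathbf e_j$ to $\mathbf e_l$. We use two families of these sets.

**The chain.** Let $G$ be the set of fractions in $[1/2,2]$ whose numerator and denominator are at most $\lfloor Q/6\rfloor$. It is closed under reciprocals and contains $1/2,2/3,1,3/2,2$. There are $\Theta(Q^2)$ fractions in $[0,1]$ with denominator at most $\lfloor Q/6\rfloor$ (Hardy & Wright, 2008, Theorem 330). By symmetry, at least half lie in $[1/2,1]$, so $|G|=\Omega(Q^2)$.

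For $k\ne j$ and $\gamma\in G$, define
$$H_{j,k}(\gamma)=H_j(y),\qquad y_l=\begin{cases}2,&l<k,\\ \gamma,&l=k,\\ 1/2,&l>k.\end{cases}\tag{1}$$
If $\gamma=b/c$ in lowest terms, this set is represented by $w_j=2c$ and $w_l=-2cy_l$. These are integers with range at most $6c\le Q$, so $w$ is valid. For fixed $j$, the sets are nested, shrinking weakly as $(k,\gamma)$ increases lexicographically. There are $d(|G|-1)+1=\Omega(mQ^2)$ distinct sets.

**The grid.** Let $a=\lfloor Q/3\rfloor$ and take all $y\in\{1,1+1/a,\dots,2\}^d$. The vector with $w_j=a$ and $w_l=-ay_l$ is valid. For each $j$, this gives $(a+1)^d\ge(Q/3)^d$ distinct sets.

**The first round.** Suppose a learner has worst-case expected cost $T$. Put $q=6T$, and abort the learner before any batch that would take its total above $q$. By Markov's inequality, it remains correct with probability at least $1/2$.

Consider either family, and let $F$ be its number of sets for each $j$. Fix the randomness so that the learner is correct on at least $mF/2$ of the indexed sets. Let $q_j$ count the $j$-heavy queries in the first batch. Since $\sum_jq_j\le3q$, at most $m/4$ indices have $q_j>12q/m$. These indices account for at most $mF/4$ correct answers.

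Consequently, some $j$ has $q_j\le12q/m$ and at least $F/4$ correctly learned sets. These sets produce distinct transcripts. All of them reject every query that is not $j$-heavy.

**Counting transcripts.** There are at most $2^q$ transcripts. The grid therefore gives $2^q\ge6^d/4\ge(3/2)^d$, and hence $q\ge d/2\ge m/4$.

On nested sets, $b$ queries have at most $b+1$ answer vectors. The chain gives
$$\Omega(mQ^2)\le(1+12q/m)(1+q)^{R-1}\le(16q/m)(3q)^{R-1}.$$
Thus $q=\Omega_R((mQ)^{2/R})$.

On the grid, each nonconstant answer is determined by a hyperplane in the space of vectors $y$. Decreasing all $y_l$ slightly preserves the answers and moves $y$ off these hyperplanes. An arrangement of $b$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}\binom bi\le[e(1+b/d)]^d$ open regions (Buck, 1943). Multiplying over rounds, taking $d$th roots, and using $d\ge m/2$ gives
$$Q\le12e^R(1+24q/m^2)(1+2q/m)^{R-1}.\tag{2}$$

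Now let $R\ge2$. The following cases prove the second bound.

- If $q\le m^2$, then (2) and $q\ge m/4$ give $q=\Omega_R(mQ^{1/(R-1)})$.
- If $q>m^2$ and $Q\le m^{R-1}$, then $q>mQ^{1/(R-1)}$.
- If $Q>m^{R-1}$, the first bound suffices, because
$$\frac{(mQ)^{2/R}}{mQ^{1/(R-1)}}=\Big(\frac{Q}{m^{R-1}}\Big)^{\frac{R-2}{R(R-1)}}\ge1.\qquad\square$$

### A.2 Proof of Lemma 3.3

Call a nonzero vector of $\Lambda$ *primitive* if it is a shortest nonzero vector of $\Lambda$ on its line. If the event holds for some vector, it holds for a primitive one. List the primitive vectors of norm below $a/8$ as $\pm v_1,\dots,\pm v_K$, in nondecreasing order of norm.

Distinct integer vectors of norm below $a/2$ are incongruent modulo $a$. Hence $\Lambda$ has at most $a$ such vectors, and in particular $2K\le a$.

Fix $2\le i\le K$ and put $\ell=\|v_i\|$. Let $E$ be the plane spanned by $v_1$ and $v_2$. By rounding coefficients in this basis, every point of $E$ is within distance $\ell$ of $\Lambda$.

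In the ball of radius $a/4$ about the origin of $E$, choose a maximal set of points with pairwise distances greater than $4\ell$. The balls of radius $4\ell$ about these points cover that ball. Comparing areas in $E$ shows that there are at least $(a/(16\ell))^2$ points.

Move each point by at most $\ell$ into $\Lambda$. Their pairwise distances still exceed $2\ell$. Adding each of $\pm v_1,\dots,\pm v_i$ to each point therefore gives distinct lattice vectors, all of norm at most $a/4+2\ell<a/2$. Thus $2i(a/(16\ell))^2\le a$, which means $\|v_i\|\ge\sqrt{ia/128}$. Since every nonzero integer vector has norm at least $1$,
$$\sum_{i=1}^K\frac1{\|v_i\|}\le1+2\sqrt{128K/a}\le17.$$

For fixed $v\ne0$, condition on all coordinates of $\xi$ except one at which $v$ attains its norm. This gives $\Pr[|\langle\xi,v\rangle|\le\delta]\le2\delta/\|v\|$. A union bound over $v_1,\dots,v_K$ proves the lemma. $\square$

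### A.3 Proof of Theorem 3.2

Draw $\xi$ uniformly from $[1,2]^m$, and put $\mathbf p=\xi/(2m)$ and $\sigma=\langle w,\mathbf p\rangle$. With probability one, $0<|\sigma|\le Q$ holds for every valid $w$ simultaneously.

**Choosing reference vectors.** In round one, query the pure lotteries, the vector $\mathbf p$, and $\mathbf p+\kappa\mathbf e_k$ for every $k$ and every power of two $\kappa\in[1,2Q]$. This costs $\mathcal O(m\log Q)$ queries, which is within the claimed bounds.

The largest $\kappa$ exceeds $Q$, so its answer differs from the answer at $\mathbf p$ exactly when $\sigma w_k<0$. We therefore learn the sign of $\sigma$ and the sets
$$X=\{k:\sigma w_k<0\},\qquad Y=[m]\setminus X.$$
If $X$ is empty, then $\sigma<0$ and no entry of $w$ is positive. The acceptable set is then the face spanned by the accepted pure lotteries, and we return it.

Otherwise put $j=\min X$. Let $\kappa$ now denote the least tested value for which the answers at $\mathbf p$ and $\mathbf p+\kappa\mathbf e_j$ differ. Either $\kappa=1$ or $(\kappa/2)|w_j|\le|\sigma|$, so
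$$|\sigma|\le\kappa|w_j|\le2Q.$$

Write $\mathbf p_X,\mathbf p_Y$ for the restrictions of $\mathbf p$, padded with zeros. Define
$$\mathbf z_X=\mathbf p_X+\kappa\mathbf e_j,\qquad\mathbf z_Y=\mathbf p_Y,\qquad\zeta_X=|\langle w,\mathbf z_X\rangle|,\qquad\zeta_Y=|\langle w,\mathbf z_Y\rangle|.$$
Then $\zeta_Y=\sum_{k\in Y}p_k|w_k|=|\sigma|+\sum_{k\in X}p_k|w_k|\le\zeta_X$. Since $1/(2m)\le p_k\le1/m$,
$$|X|/(2m)\le\zeta_Y\le Q,\qquad1\le\zeta_X\le3Q.\tag{3}$$

Set $\rho_k=\rho(\mathbf e_k,\mathbf z_Y)$ for $k\in X$ and $\rho_k=\rho(\mathbf e_k,\mathbf z_X)$ for $k\in Y$. On each of $X$ and $Y$, the sum of $p_k\rho_k$ is at most one. Hence
$$\sum_{k\in[m]}\rho_k\le4m.\tag{4}$$
By (3), $\rho_k\le U_k$, where $U_k=2mQ/|X|$ on $X$ and $U_k=Q$ on $Y$. Because $|X|\log(m/|X|)=\mathcal O(m)$, we have $\sum_k\log U_k=\mathcal O(m\log Q)$.

Put $\theta=1/(100Q)$. We make the following three measurements in parallel.

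**(a) Locate each $\rho_k$ in an interval of length at most $\theta(1+\rho_k)$.** If $R=2$, use round two to compare $\rho_k$ with the multiples of $\theta$ in $(0,1]$ and the powers of $1+\theta$ in $[1,2U_k]$. This costs $\mathcal O(mQ\log Q)$ queries in total.

If $R\ge3$, put $t=\lceil Q^{1/(R-1)}\rceil$. In round two, compare $\rho_k$ with $i/(t-i)$ for $1\le i<t$ and with all powers of two in $[1,2U_k]$. This locates $\rho_k/(1+\rho_k)$ in an interval of length $1/t$. It also reveals the least power of two $\phi_k\ge\max\{1,\rho_k\}$, which satisfies $\phi_k\le2(1+\rho_k)$.

The derivative of $\rho/(1+\rho)$ is at least $1/(4\phi_k^2)$ on $[0,\phi_k]$. Thus $\rho_k$ lies in a known interval of length at most $4\phi_k^2/t$. Divide this interval into $800\phi_kt$ equal parts in round three, and divide the remaining interval into $t$ equal parts in each later round. The final length is at most
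$$\phi_k/(200t^{R-1})\le\theta(1+\rho_k).$$
By (4), $\sum_k\phi_k\le10m$. The cost is therefore $\mathcal O_R(mt+m\log Q)=\mathcal O_R(mQ^{1/(R-1)})$.

**(b) Determine $|w_j|/\zeta_Y$ and $\zeta_X/\zeta_Y$ within a factor $1+\theta$.** These are $\rho(\mathbf e_j,\mathbf z_Y)$ and $\rho(\mathbf z_X,\mathbf z_Y)$, and both lie in $[1/Q,6mQ]$. Search a geometric grid with ratio $1+\theta$ during rounds $2,\dots,R$. The cost is $\mathcal O_R((Q\log(mQ))^{1/(R-1)})$. For $R\ge3$, this is $\mathcal O_R((mQ)^{2/R})$ because $1/(R-1)<2/R$. For $R=2$, it is $\mathcal O(mQ\log Q)$.

**(c) Locate $\alpha=|\sigma|/(|\sigma|+|w_j|)$ in an interval of length at most $1/(2000mQ^2)$.** Put $b=\lceil(mQ)^{2/R}\rceil$ and $L=\lceil2000b/m\rceil$. Already in round one, submit the comparisons of $\rho(\mathbf p,\mathbf e_k)$ with $i/(L-i)$ for all $k\in[m]$ and $1\le i<L$. There are $\mathcal O(b)$ of them. Those with $k=j$ locate $\alpha$ in an interval of length $1/L$.

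In each later round, divide the current interval into $b$ equal parts. The final length is at most $m/(2000b^R)\le1/(2000mQ^2)$, and the cost is $\mathcal O_R(b)$.

**Correctness.** Return the acceptable set of any valid $w'$ consistent with all answers. The execution on $w'$ has the same sign of $\sigma$, the same $X,j,\kappa$, and the same final intervals. Use primes for quantities computed from $w'$. All the guarantees above apply to them too, and $w_kw'_k\ge0$ for every $k$.

Let $\lambda=w'_j/w_j>0$. By (b), for either reference value $\zeta\in\{\zeta_X,\zeta_Y\}$, the ratio $\lambda\zeta/\zeta'$ lies between $(1+\theta)^{-2}$ and $(1+\theta)^2$. Hence $|\lambda\zeta-\zeta'|\le3\theta\zeta'$ and $\lambda\zeta\le2\zeta'$. Using the reference value for coordinate $k$, and applying (a) and (3) to $w'$, we get
$$\begin{aligned}|\lambda w_k-w'_k|&\le\lambda\zeta\,|\rho_k-\rho'_k|+\rho'_k\,|\lambda\zeta-\zeta'|\\&\le2\theta\zeta'(1+\rho'_k)+3\theta\zeta'\rho'_k\\&=2\theta\zeta'+5\theta|w'_k|\le11\theta Q<1/8.\end{aligned}$$
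Thus $v=w_jw'-w'_jw$ satisfies $\|v\|<|w_j|/8$. Moreover,
$$|\alpha-\alpha'|=\frac{|\langle\mathbf p,v\rangle|}{(|\sigma|+|w_j|)(|\sigma'|+|w'_j|)}\ge\frac{|\langle\xi,v\rangle|}{8mQ^2},$$
so (c) gives $|\langle\xi,v\rangle|\le1/250$.

If the output is wrong, then $v\ne0$. The vector $v$ belongs to the group
$$\Lambda_j=\{w_jy-y_jw:\ y\in\mathbb Z^m\}.$$
Each element of $\Lambda_j$ is congruent modulo $|w_j|$ to a multiple of $w$, so $\Lambda_j$ meets at most $|w_j|$ residue classes.

Although $j$ depends on $\xi$, it is always either the first positive or the first negative coordinate of $w$. Applying Lemma 3.3 to these at most two fixed groups bounds the error probability by $2\cdot34/250<1/3$. $\square$

### A.4 Proof of Theorem 3.4

Put $q=\max\{m^4,\lceil(8mQ)^{2/R}\rceil\}$. For an integer scale $h\ge0$ and a round $r$, define
$$\ell_{h,r}=16^hm^{r+1}/q^r.$$
Let $P_{h,r}\subset(0,8^h]$ consist of the endpoint $8^h$, the multiples of $\ell_{h,r}$, and the fractions with denominator at most $\ell_{h,r}^{-1/2}$. Distinct fractions of the last kind differ by at least $\ell_{h,r}$. An interval of length $L$ therefore contains at most $2L/\ell_{h,r}+3$ points of $P_{h,r}$.

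**The first round.** Query all pure lotteries. For every ordered pair $j\ne k$, query $\mathbf e_j+2Q\mathbf e_k$. Also submit the comparisons of $\rho(\mathbf e_k,\mathbf e_j)$ with every point of $P_{h,1}$, for $0\le h\le\lceil\log_8Q\rceil$.

Since $8^h/\ell_{h,1}=2^{-h}q/m^2$, the cost is $\mathcal O(q+m^2\log Q)$. This is $\mathcal O_R(q)$, because both $m^2$ and $Q^{1/R}$ are at most $\sqrt q$.

The pure lotteries identify the negative entries. If $w_j<0$, then $\mathbf e_j+2Q\mathbf e_k$ is accepted exactly when $w_k>0$. All signs are now known. If no entry is positive, return the face spanned by the accepted pure lotteries.

Otherwise choose one positive and one negative coordinate. For each of these two choices of $j$, we find $\rho_k=|w_k|/|w_j|$ for every $k$ with $w_kw_j<0$. Together these ratios determine $w$ up to a positive factor. The two searches run in parallel, and we describe one.

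Put $a=|w_j|$. Let $h\ge0$ be the least scale for which all $\rho_k\le8^h$; it is known after round one. If $h\ge1$, some $\rho_k$ exceeds $8^{h-1}$. Hence, for every value of $h$,
$$a\le Q':=8Q/8^h.$$
From now on, write $\ell_r=\ell_{h,r}$ and $P_r=P_{h,r}$.

**Later rounds.** Say that $k$ *survives* round $r$ if $\rho_k\notin P_1\cup\dots\cup P_r$. In round $r\ge2$, compare each survivor of round $r-1$ with all points of $P_r$ in its current interval.

Inductively, every nonsurvivor's ratio is known exactly. Every survivor of round $r$ has its ratio in a known open interval of length at most $\ell_r$, and the reduced denominator of that ratio exceeds $\ell_r^{-1/2}$. As $\ell_{r-1}/\ell_r=q/m$, each round costs $\mathcal O(q)$ queries.

After each round $r<R$, also select one survivor $k_r$, if there is one. Start a separate search that divides its interval into $q$ equal parts in each remaining round. These searches cost $\mathcal O_R(q)$ queries altogether.

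**Decoding.** If no coordinate survives round $R$, we are done. Otherwise let $k_R$ be any survivor. For every $r\in[R]$, the ratio $\rho_{k_r}$ is either known or confined to a known open interval of length at most
$$\frac{\ell_r}{q^{R-r}}\le\frac{16^hm^{r-1}}{64Q^2}=\frac{4^{-h}m^{r-1}}{(Q')^2}.\tag{5}$$

We decode these ratios in order. Suppose we know a divisor $K\ge4^{-h}m^{r-1}$ of $a$. For $r=1$, we may take $K=1$. Two distinct fractions, written with denominators that are multiples of $K$ and at most $Q'$, differ by at least $K/(Q')^2$. The open interval in (5) contains at most one such fraction, so $\rho_{k_r}$ is determined.

Its reduced denominator divides $a$. Since $k_r$ survived round $r$ and $q\ge m^4$, this denominator exceeds
$$\ell_r^{-1/2}\ge4^{-h}m^{(3r-1)/2}\ge4^{-h}m^r.$$
It supplies the divisor needed for the next step. Since $k_R$ was arbitrary, every surviving ratio is determined. $\square$

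## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

**The instances.** Use $G$ and the sets in (1). Designate $\lfloor n/2\rfloor$ agents as *lower-bound agents* and the rest as *upper-bound agents*. Each group has at least $n/3$ members.

An instance consists of an ordered pair $j\ne k$ and a parameter in $G$ for each agent. With parameter $\gamma$, a lower-bound agent accepts $H_{j,k}(\gamma)$ and an upper-bound agent accepts $H_{k,j}(1/\gamma)$. Put
$$\mathbf x(\beta)=(\beta\mathbf e_j+\mathbf e_k)/(1+\beta).$$
The first agent accepts $\mathbf x(\beta)$ exactly when $\beta\ge\gamma$, and the second exactly when $\beta\le\gamma$.

A lottery accepted by both satisfies $x_j\ge\gamma x_k+\frac12\sum_{l\ne j,k}x_l$ and $\gamma x_k\ge x_j$. It must therefore equal $\mathbf x(\gamma)$.

For $C\subseteq G$, an agent's *lenient value* in $C$ is $\min C$ for a lower-bound agent and $\max C$ for an upper-bound agent. With that parameter, it accepts $\mathbf x(\beta)$ for every $\beta\in C$.

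**Blocks.** A *block* is a triple $(j,k,C)$, where $C$ consists of consecutive elements of $G$. A query *splits* the block if, for this pair $(j,k)$, the addressed agent's answer varies as its parameter ranges over $C$.

Consider any collection of blocks whose sets $C$ are disjoint for each pair $(j,k)$. A query splits at most one block for a given pair, and at most three in total. Indeed, for a lower-bound agent and fixed $j$, the answer changes at most once along the lexicographic order of $(k,\gamma)$. It never changes unless the lottery is $j$-heavy. For an upper-bound agent, fix $k$ and use the order of $(j,1/\gamma)$.

Given a positive integer $t$, put $g=\lceil3t/(m(m-1))\rceil$. For suitable $t$, we will contradict the assumption
$$|G|\ge2gt^{R-1}.\tag{6}$$
Under (6), let $C_0$ consist of the first $2gt^{R-1}$ elements of $G$. For each ordered pair, divide $C_0$ into $g$ equal consecutive parts. This gives at least $3t$ *initial blocks*, and any query splits at most a $1/t$ fraction of them.

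**Deterministic algorithms.** Let $T$ be the worst-case query count, take $t=\lfloor3RT/n\rfloor+1$, and assume (6).

Choose an initial block $(j,k,C_1)$ split by at most $T/t$ queries of the first batch. Keep this pair $(j,k)$ from now on. In each round $r\ge2$, divide $C_{r-1}$ into $t$ equal consecutive parts, and choose a part $C_r$ split by at most $T/t$ queries of the batch.

In every round $r$, permanently assign the lenient value in $C_{r-1}$ to each unassigned agent that receives a query splitting $(j,k,C_r)$. Assigned agents answer according to their parameters. Every other agent gives the answers common to all parameters in $C_r$.

After round $r$, any choice of unassigned parameters from $C_r$ is consistent with all answers. In particular, the next batch has at most $T$ queries. Every assigned agent accepts $\mathbf x(\beta)$ for all $\beta\in C_r$.

At the end, $|C_R|=2$ and at most $RT/t<n/3$ agents have been assigned. Each group therefore has an unassigned agent. For either $\gamma\in C_R$, giving all unassigned agents parameter $\gamma$ produces an instance whose unique consensus lottery is $\mathbf x(\gamma)$. The two instances have the same transcript and require different outputs, a contradiction.

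**Randomized algorithms with $R\le2$.** Let $T$ now be twelve times the worst-case expected cost, and abort before exceeding $T$ queries. The success probability remains at least $7/12$. Take $t=\lfloor100T/n\rfloor+1$ and assume (6).

Choose an initial block $(j,k,C)$ uniformly. Independently choose one uniformly random *special* agent from each group. Divide $C$ into $t^{R-1}$ consecutive pairs, choose one pair $C'$ uniformly, and choose $\gamma\in C'$ uniformly. Give the special agents parameter $\gamma$, and give every other agent its lenient value in $C$. The unique consensus lottery is $\mathbf x(\gamma)$.

Fix the algorithm's randomness. A given agent is special with probability at most $3/n$. Hence the probability that a first-round query to a special agent splits $(j,k,C)$ is at most $3T/(nt)<0.03$. Outside this event, the first-round answers are those of the instance in which every agent is lenient in $C$.

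If $R=2$, consider the second batch on that lenient instance. It depends only on $(j,k,C)$, and each of its queries splits at most one of the $t$ pairs. The probability that it contains a query to a special agent splitting $(j,k,C')$ is again below $0.03$.

Neither event depends on the choice of $\gamma$ within $C'$. Outside them, the two choices give the same transcript. The success probability is thus at most $1/2+0.06<7/12$, a contradiction.

**The query bound.** In both cases, $|G|<2gt^{R-1}$. If $t=1$, then $g\le2$, contradicting $|G|\ge5$. Hence $t\ge2$, and either definition of $t$ gives $T=\Omega_R(nt)$.

If $g\ge2$, then $g\le6t/(m(m-1))\le12t/m^2$. It follows that $t^R>m^2|G|/24$, so $t=\Omega_R((mQ)^{2/R})$.

If $g=1$, then $R\ge2$ and $t=\Omega_R(Q^{2/(R-1)})$. The assumption $Q\ge m^{R-1}$ gives $Q^{2/(R-1)}\ge(mQ)^{2/R}$.

In either case, $T=\Omega_R(n(mQ)^{2/R})$. $\square$
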